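# A SHORT PROOF OF THE EIGENCHARACTERIZATION AND EXISTENCE OF ADDITIVE PRINCIPAL COMPONENTS

Claude

*Autonomous unpublished manuscript*

Additive principal components are sums $\sum_i\phi_i(X_i)$ whose variance is extremal under the normalization $\sum_i\operatorname{var}\phi_i=1$. Donnell, Buja and Stuetzle showed that they solve an eigenproblem whenever they exist. They also showed that, if the projections between distinct spaces of transforms are compact, the eigenvectors are complete and the eigenvalues can accumulate only at 1.

We derive this theory, including its null analysis, from one inequality and one passage to a subsequence. No spectral theorem, variational principle or weak compactness is assumed. Both ingredients are classical, and the economy comes from using them for all parts of the theory at once. Under the same compactness assumption, the proof also shows that the sequence of smallest components can be continued as long as the dimension permits.

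*AMS subject classifications.* Primary 62H25; secondary 47A75.

*Key words and phrases.* Additive models, concurvity, nonlinear multivariate analysis, compact operators.

## 1. Introduction

A linear combination of standardized variables with small variance signals collinearity. When the terms $a_iX_i$ are replaced by transforms $\phi_i(X_i)$, small variance signals *concurvity*, an approximate relation

$$\phi_1(X_1)+\cdots+\phi_p(X_p)\approx 0.$$

Donnell, Buja and Stuetzle (1994), DBS henceforth, search for such relations with smallest additive principal components (APCs). Since the transforms may range over infinite-dimensional spaces, one has to show that minimizers exist and that an eigenproblem describes them. This is the main theoretical result of DBS. It is spread over their Sections 4.1–4.5, and we collect it in Theorem 2.2.

The subject goes back to optimal scaling and correspondence analysis [Gifi (1990)], and compactness assumptions of the kind used here appear in the ACE theory of Breiman and Friedman (1985). DBS represent the variance by an operator $\mathbf P$ and quote the variational characterization of its eigenvalues. They then prove that $\mathbf P-\mathbf I$ is compact, quote the spectral theorem for compact symmetric operators, and treat null situations by a separate argument. Tan, Buja and Ma (2015) return to population APCs in a study of penalized estimation. The shortest treatment of $\mathbf P$ known to us is in Feshchenko (2012, proof of Lemma 4.2), who reads off the compactness of $\mathbf P-\mathbf I$ from its blocks and applies Weyl's theorem on the essential spectrum. That argument, like the one in DBS, leaves the analysis to general operator theory.

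Our proof rests on the inequality

$$\|\mathbf P\Phi-c\Phi\|^2\le p\,\Bigl|\operatorname{var}\sum_i\phi_i-c\Bigr|,$$

where $\Phi=(\phi_i)_i$ is a unit vector of a closed invariant subspace and $c$ is the infimum or supremum of the variance over such vectors. Applied to an optimal vector, it is the eigenequation. Applied to a single transform, it gives the null analysis. Applied to an optimizing sequence, it gives existence and completeness under compactness.

The tools are not ours. The inequality is a case of the classical bound $\|Ax\|^2\le\|A\|\langle x,Ax\rangle$ for nonnegative operators, used at both ends of the spectrum as in Brezis (2011, Proposition 6.9). Extracting eigenvectors from approximate ones is the method of Riesz and Sz.-Nagy (1955, Section 93). Proving completeness on the orthogonal complement of all eigenvectors is also standard [Brezis (2011, Theorem 6.11)]. Our contribution is their combination with the fact that a single standardized transform has variance exactly 1. This fact settles the null analysis, and it supplies the APCs of variance 1 that compactness alone does not provide.

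Section 2 gives definitions and the theorem, and Section 3 contains the whole proof. Section 4 discusses the extent of the simplification and the role of compactness.

## 2. Definitions and eigenproperties of additive principal components

**2.1. Definitions.** Let $H_1,\dots,H_p$ be closed subspaces, not all zero, of the centered real $L_2$ variables on a probability space, with covariance as inner product. Let $P_i$ be the orthogonal projection onto $H_i$. Capital Greek letters denote vectors $\Phi=(\phi_1,\dots,\phi_p)$ of the Hilbert space $\mathbf H=H_1\times\cdots\times H_p$, where $\langle\Phi,\Psi\rangle=\sum_i\langle\phi_i,\psi_i\rangle$. Put

$$Q(\Phi)=\operatorname{var}\sum_i\phi_i,\qquad [\mathbf P\Phi]_i=P_i\sum_j\phi_j .$$

**DEFINITION 2.1.** Given APC vectors $\Phi^{(1)},\dots,\Phi^{(k-1)}$ with $k\le\dim\mathbf H$, let $\mathbf H^{(k)}$ be their orthogonal complement, so that $\mathbf H^{(1)}=\mathbf H$. Let $\lambda^{(k)}$ be the infimum of $Q$ over the unit vectors of $\mathbf H^{(k)}$. A unit vector $\Phi^{(k)}\in\mathbf H^{(k)}$ attaining this infimum is a *$k$th smallest APC vector*, and $\sum_i\phi_i^{(k)}$ is its APC. Largest APCs are defined with suprema.

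The following assumption of DBS is in force only where we say so.

**ASSUMPTION (C).** *For $i\ne j$, the restriction of $P_i$ to $H_j$ is compact.*

**2.2. Eigenproperties.**

**THEOREM 2.2.** *Without any compactness assumption:*

(a) *$\mathbf P$ is symmetric and $\langle\Phi,\mathbf P\Phi\rangle=Q(\Phi)\ge0$. Moreover $\|\mathbf P\Phi\|\le p\|\Phi\|$, with equality iff $\phi_1=\cdots=\phi_p$.*

(b) *Suppose the first $k-1$ smallest APC vectors exist and $k\le\dim\mathbf H$. Then $\mathbf H^{(k)}$ is invariant under $\mathbf P$, and $\lambda^{(k)}$ is the least point of the spectrum of $\mathbf P$ on $\mathbf H^{(k)}$. A unit vector $\Phi\in\mathbf H^{(k)}$ is a $k$th smallest APC vector iff $\mathbf P\Phi=\lambda^{(k)}\Phi$. In that case its APC has variance $\lambda^{(k)}$ and is uncorrelated with the preceding ones, and $\lambda^{(k)}$ is the $k$th smallest eigenvalue of $\mathbf P$, counted with multiplicity. The analogous statements hold for largest APCs.*

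(c) *The following are equivalent, and define the null situation:*

1. *$\mathbf P-\mathbf I$ is nonnegative definite.*
2. *$\mathbf I-\mathbf P$ is nonnegative definite.*
3. *$\mathbf P=\mathbf I$.*
4. *The spaces $H_i$ are pairwise orthogonal.*
5. *$\operatorname{var}\sum_i\phi_i=\sum_i\operatorname{var}\phi_i$ for all $\Phi$.*

*Under Assumption (C):*

(d) *A $k$th smallest and a $k$th largest APC exist for every positive integer $k\le\dim\mathbf H$, however their predecessors were chosen. Outside the null situation, the smallest APC has variance below 1 and the largest has variance above 1.*

(e) *$\mathbf P-\mathbf I$ is compact, and $\mathbf H$ has an orthonormal basis $(\Psi_\nu)$ with $\mathbf P\Psi_\nu=\lambda_\nu\Psi_\nu$ and $0\le\lambda_\nu\le p$. For each $\varepsilon>0$, only finitely many $\nu$ satisfy $|\lambda_\nu-1|\ge\varepsilon$. The spectrum of $\mathbf P$ is the closure of $\{\lambda_\nu\}$, and, with convergence in norm,*

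$$(\mathbf P-\mathbf I)\Phi=\sum_\nu(\lambda_\nu-1)\langle\Phi,\Psi_\nu\rangle\Psi_\nu. \tag{1}$$

In the numbering of DBS, part (a) is Lemma 4.1, part (b) covers 4.2–4.5, and part (c) is Proposition 4.8. Part (d) contains Corollary 4.9, and part (e) covers 4.6, 4.7 and 4.10.

Under (C), parts (b) and (d) show that the ends of the spectrum are eigenvalues. Conditions 1 and 2 then say that all eigenvalues are at least 1, or at most 1, respectively. Without (C), the "smallest eigenvalue" in Proposition 4.2 of DBS must be understood as the least point of the spectrum, as in (b). Section 4 shows that this reading is necessary.

## 3. Eigencharacterization and existence

**3.1. The variance and the residual of the eigenequation.**

PROOF OF (a). Since $\psi_i\in H_i$, we have

$$\langle\Psi,\mathbf P\Phi\rangle=\Bigl\langle\sum_i\psi_i,\sum_j\phi_j\Bigr\rangle. \tag{2}$$

Thus $\mathbf P$ is symmetric and represents $Q$. Projections do not increase norms, and expanding squares gives the identity in

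$$\|\mathbf P\Phi\|^2\le p\,Q(\Phi),\qquad Q(\Phi)=p\|\Phi\|^2-\sum_{i<j}\|\phi_i-\phi_j\|^2. \tag{3}$$

Hence $\|\mathbf P\Phi\|\le p\|\Phi\|$, and equality forces the $\phi_i$ to coincide. Conversely, if they coincide, then $\mathbf P\Phi=p\Phi$. □

Let $\mathbf V$ be a nonzero closed subspace of $\mathbf H$ that is invariant under $\mathbf P$. We call the infimum and the supremum of $Q$ over the unit vectors of $\mathbf V$ the *extreme values* of $\mathbf V$. By (3) they lie in $[0,p]$.

**LEMMA 3.1.** *If $c$ is an extreme value of $\mathbf V$, every unit vector $\Phi\in\mathbf V$ satisfies*

$$\|\mathbf P\Phi-c\Phi\|^2\le p\,|Q(\Phi)-c|. \tag{4}$$

*In particular, $Q(\Phi)=c$ iff $\mathbf P\Phi=c\Phi$.*

PROOF. Let $\mathbf A=\mathbf P-c\mathbf I$ if $c$ is the infimum, and $\mathbf A=c\mathbf I-\mathbf P$ otherwise. Then $0\le\langle\Psi,\mathbf A\Psi\rangle\le p\|\Psi\|^2$ for all $\Psi\in\mathbf V$. The residual $R=\mathbf A\Phi$ lies in $\mathbf V$, so

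$$
\begin{aligned}
0&\le\langle\Phi-R/p,\ \mathbf A(\Phi-R/p)\rangle\\
&=\langle\Phi,\mathbf A\Phi\rangle-\frac2p\|R\|^2+\frac1{p^2}\langle R,\mathbf AR\rangle
\ \le\ |Q(\Phi)-c|-\frac1p\|R\|^2 .
\end{aligned}
$$

This proves (4). Conversely, $\mathbf P\Phi=c\Phi$ gives $Q(\Phi)=\langle\Phi,\mathbf P\Phi\rangle=c$. □

For the infimum, the test vector $\Phi-R/p$ is one unnormalized step of the power algorithm of DBS (Section 5.2), with shift $p+c$.

**3.2. The sequence of smallest APCs.**

PROOF OF (b). By induction the preceding APC vectors are eigenvectors, so $\mathbf H^{(k)}$ is invariant by symmetry. Lemma 3.1 now gives the eigencharacterization, and (2) gives the variance and the zero correlations.

The values $\lambda^{(k)}$ are nondecreasing, because the spaces $\mathbf H^{(k)}$ decrease. If an eigenvector has eigenvalue below $\lambda^{(k)}$, its component in $\mathbf H^{(k)}$ satisfies the same eigenequation, and so vanishes by the definition of $\lambda^{(k)}$. The eigenvector is therefore spanned by $\Phi^{(1)},\dots,\Phi^{(k-1)}$, and no eigenvalue has been skipped.

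By (4), $\mathbf P-\lambda^{(k)}\mathbf I$ has no bounded inverse on $\mathbf H^{(k)}$. For $t<\lambda^{(k)}$, the operator $\mathbf P-t\mathbf I$ is bounded below there by $\lambda^{(k)}-t$. Its range is thus closed, and dense by symmetry, so it is invertible. Reversing the inequalities gives the statements for largest APCs. □

**3.3. The null analysis.** Call a unit vector *simple* if only one of its components is nonzero. Simple vectors span $\mathbf H$, and each has $Q=1$.

PROOF OF (c). Under condition 1 or 2, the number 1 is an extreme value of $\mathbf H$, attained by every simple vector. By Lemma 3.1, $\mathbf P$ fixes all simple vectors, which gives condition 3. Applying $\mathbf P=\mathbf I$ to simple vectors gives $P_iH_j=\{0\}$ for $i\ne j$, which is condition 4. Pythagoras' theorem then gives condition 5, which implies both 1 and 2. □

**3.4. Existence of APCs.** From here to the end of Section 3 we assume (C).

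**LEMMA 3.2.** *If $c\ne1$ and unit vectors $\Phi_n$ satisfy $\mathbf P\Phi_n-c\Phi_n\to0$, then $(\Phi_n)$ has a convergent subsequence. Consequently, every extreme value $c\ne1$ of a subspace $\mathbf V$ as above is attained.*

PROOF. We have $[(\mathbf P-\mathbf I)\Phi_n]_i=\sum_{j\ne i}P_i\phi_{n,j}$. By (C), these finitely many summands all converge along a common subsequence. So then does

$$(c-1)\Phi_n=(\mathbf P-\mathbf I)\Phi_n-(\mathbf P\Phi_n-c\Phi_n).$$

For the second claim, take unit vectors $\Phi_n\in\mathbf V$ with $Q(\Phi_n)\to c$. By (4) the first claim applies, and the limit of the subsequence attains $c$. □

The first two sentences of this proof apply to any bounded sequence, so $\mathbf P-\mathbf I$ is compact.

PROOF OF (d). Let $c$ be the relevant extreme value of $\mathbf H^{(k)}$. It is attained if $\mathbf H$ is finite-dimensional, and by Lemma 3.2 it is attained if $c\ne1$. In the remaining case, $c=1$ and some $H_i$ is infinite-dimensional. That space contains a unit element orthogonal to $\phi_i^{(1)},\dots,\phi_i^{(k-1)}$. The corresponding simple vector lies in $\mathbf H^{(k)}$ and attains $c=1$.

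Outside the null situation, conditions 1 and 2 of (c) both fail. The extreme values of $\mathbf H$ then lie strictly on opposite sides of 1. □

**3.5. Completeness and eigenexpansions.**

PROOF OF (e). Distinct eigenspaces are orthogonal by symmetry. Choose an orthonormal basis in each, and let $(\Psi_\nu)$ be the union of these bases. Then $\lambda_\nu=Q(\Psi_\nu)\in[0,p]$.

The orthogonal complement $\mathbf V$ of $(\Psi_\nu)$ is closed and invariant, and it contains no eigenvector. Suppose $\mathbf V\ne\{0\}$. By Lemma 3.1 neither extreme value of $\mathbf V$ is attained, so by Lemma 3.2 both equal 1. But then every unit vector of $\mathbf V$ attains them, a contradiction. Hence $(\Psi_\nu)$ is a basis of $\mathbf H$.

If $|\lambda_\nu-1|\ge\varepsilon$ for infinitely many $\nu$, some sequence of distinct basis vectors has eigenvalues tending to a limit $c\ne1$. Lemma 3.2 gives it a convergent subsequence, which is impossible for orthonormal vectors.

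Applying $\mathbf P-\mathbf I$ to $\Phi=\sum_\nu\langle\Phi,\Psi_\nu\rangle\Psi_\nu$ yields (1). Finally, if $t$ is at positive distance from $\{\lambda_\nu\}$, dividing the $\nu$th coefficient by $\lambda_\nu-t$ gives a bounded inverse of $\mathbf P-t\mathbf I$. The spectrum, being closed, is therefore the closure of $\{\lambda_\nu\}$. □

This completes the proof of Theorem 2.2. The remaining expansions of DBS (Corollaries 4.11 and 4.12) follow by pairing (1) with $\Phi$ and by applying (1) to simple vectors.

**COROLLARY 3.3.** *Under (C), for $\Phi\in\mathbf H$ and $\phi\in H_j$,*

$$\operatorname{var}\sum_i\phi_i=\sum_i\operatorname{var}\phi_i+\sum_\nu(\lambda_\nu-1)\langle\Phi,\Psi_\nu\rangle^2,$$

$$\sum_\nu(\lambda_\nu-1)\langle\phi,\psi_{\nu,j}\rangle\,\psi_{\nu,i}=\begin{cases}P_i\phi,& i\ne j,\\ 0,& i=j.\end{cases}$$

## 4. Discussion: the extent of the simplification and the role of compactness

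A reader who grants the spectral theorem can obtain (e) by citation, and we do not claim a new method for that theorem. Our comparison is with proofs in which the quoted results are also proved. Lemmas 3.1 and 3.2 replace the variational principle, the spectral theorem and the separate null argument of DBS. They need no first-variation calculation, no formula for the norm of a symmetric operator, no weak limits and no Fredholm theory.

Some work of this kind is unavoidable, because the case $p=2$ already contains the singular value decomposition. Let $T:K_2\to K_1$ be a compact operator of norm at most 1 between separable real Hilbert spaces. Identify $K_1\oplus K_2$ isometrically with a space of centered Gaussian variables, and take

$$H_1=K_1\oplus\{0\},\qquad H_2=\{(Tg,(I-T^*T)^{1/2}g):g\in K_2\}.$$

Then $\mathbf P-\mathbf I$ becomes $(f,g)\mapsto(Tg,T^*f)$, and (1) is the singular value expansion of $T$.

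On the other hand, compactness of $\mathbf P-\mathbf I$ does not by itself give (d). The diagonal operator on $\ell_2$ with entries $1+1/n$ differs from the identity by a compact operator, yet its quadratic form has no minimum on the unit sphere. Simple vectors exclude this behavior for $\mathbf P$ at every stage $k$. DBS do not discuss this case.

Lastly, without (C) an eigenvector for the least *eigenvalue* need not be a smallest APC vector. Let $U$ be uniform on $(0,1)$, and let $\xi,\eta$ be random signs with

$$\operatorname{prob}(\xi=a,\eta=b\mid U)=(1+abU)/4 .$$

Let $Z$ be an independent standard normal variable. Take $H_1=\{\xi f(U)\}$ and $H_2=\{\eta g(U)\}$, with $f,g\in L_2(0,1)$, and $H_3=\mathbb RZ$. Then

$$\mathbf P(\xi f,\eta g,sZ)=\bigl(\xi(f+Ug),\ \eta(g+Uf),\ sZ\bigr).$$

The eigenequation forces $(U^2-(\lambda-1)^2)f=0$, and likewise for $g$, so $f=g=0$. Thus 1 is the only eigenvalue, whereas the unit vector $(\xi,-\eta,0)/\sqrt2$ has $Q=1/2$. This is why part (b) refers to the spectrum.

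## REFERENCES

BREIMAN, L. and FRIEDMAN, J. H. (1985). Estimating optimal transformations for multiple regression and correlation (with discussion). *J. Amer. Statist. Assoc.* **80** 580–619.

BREZIS, H. (2011). *Functional Analysis, Sobolev Spaces and Partial Differential Equations.* Springer, New York.

DONNELL, D. J., BUJA, A. and STUETZLE, W. (1994). Analysis of additive dependencies and concurvities using smallest additive principal components (with discussion). *Ann. Statist.* **22** 1635–1673.

FESHCHENKO, I. S. (2012). On the essential spectrum of the sum of self-adjoint operators and the closedness of the sum of operator ranges. arXiv:1212.2954.

GIFI, A. (1990). *Nonlinear Multivariate Analysis.* Wiley, New York.

RIESZ, F. and SZ.-NAGY, B. (1955). *Functional Analysis.* Ungar, New York.

TAN, X. L., BUJA, A. and MA, Z. (2015). Kernel additive principal components. arXiv:1511.06821.
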